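\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\IG}{I_{\mathrm{Gauss}}}
\newcommand{\Iopt}{I_{\mathrm{opt}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Widely Linear Vectorized Nearest Neighbor Decoding Achieves at Least Half the Gaussian-Input Mutual Information of Every Log-Concave Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vectorized generalized nearest neighbor decoding replaces the likelihood of an in-block memory channel by a quadratic metric, and its optimal generalized mutual information $\Iopt$ is determined by the posterior covariance of the input block. This paper asks how much of the Gaussian-input mutual information $\IG$ such a receiver can lose. Suppose that the codebook is Gaussian, the likelihood is log-concave in the input, and the scaling matrix is widely linear, that is, it acts on real and imaginary parts. We prove that $\Iopt\ge \IG^2/(\IG+2\rho)\ge \IG/2$ for every block length, input covariance and signal-to-noise ratio. Here rates are in nats per complex symbol, and $\rho\le1$ is the fraction of the whitened input variance explained by the output. The result covers linear channels with log-concave noise followed by any quantizer with convex cells. It rests on a dimension-free form of the slicing theorem: for a density that is log-concave relative to the standard Gaussian and has covariance $\Sigma$, the relative entropy to the moment-matched Gaussian is at most $\Tr(\Id-\Sigma)$. The fraction $1/2$ cannot be raised above $0.7303$. No positive fraction survives an arbitrarily small violation of log-concavity, or a restriction to output-independent, element-wise or complex-linear scaling.
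\end{abstract}

\section{Introduction}
On the additive white Gaussian noise channel, a Gaussian codebook and a minimum-distance decoder suffice to reach capacity \cite{shannon}. The same pair remains usable when the noise is not Gaussian, although it then gains nothing from the shape of the noise distribution \cite{lapidoth}. Its performance on general channels belongs to the theory of mismatched decoding, in which the generalized mutual information (GMI) gives a rate achievable with a prescribed metric and an i.i.d.\ random codebook \cite{scarlett}.

A line of work has raised this rate while keeping the metric quadratic in the codeword. Zhang \cite{zhang} optimized a constant scaling of the codeword. Wang and Zhang \cite{wang} introduced the generalized nearest neighbor decoding rule (GNNDR), whose processing and scaling functions both depend on the observation. The optimal rule amounts to a Gaussian model of the posterior, as in the reverse-channel bounds of \cite{barber,kramer}. Liu, Li, Pang, Wu and Zhang \cite{liu} extended it to in-block memory channels. Their vectorized rule (Vec-GNNDR) scales each block by a matrix, and they expressed its optimal GMI through the eigenvalues of the posterior covariance.

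That expression leaves open how good the rule is. In \cite{liu} it is compared with the Gaussian-input mutual information $\IG$ on particular channels. Yet the decoder keeps only two moments of a posterior whose dimension grows with the block length, so one might expect the retained fraction of $\IG$ to deteriorate for long blocks, weak signals or coarse observations. We ask whether there is a broad class of channels on which this cannot happen, and show that the channels with log-concave likelihood form such a class.

The closest earlier results concern the entropy of log-concave densities. Let $D(f)$ be the relative entropy from a density $f$ on $\RR^n$ to the Gaussian with the same mean and covariance. Bobkov and Madiman \cite{bobkov} showed that a bound $D(f)\le Cn$ for log-concave $f$ is equivalent to Bourgain's slicing conjecture, and bounds of this kind give additive capacity estimates for log-concave noise \cite{marsiglietti,madiman}. Klartag and Lehec \cite{kl} proved the conjecture using a bound of Guan \cite{guan}; see also \cite{klnote,kipp}. The sharp constant $C=\frac12\log(2\pi/e)$ was obtained in \cite{openai}. Applied to the posterior, it limits the loss to $\log(2\pi/e)\approx0.838$ nats per complex symbol. This bound certifies no positive rate when $\IG\le\log(2\pi/e)$. A multiplicative guarantee needs an entropy bound in which the dimension is replaced by a measure of what the receiver has learned. Our contributions are the following.
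\begin{itemize}
\item For Gaussian codebooks and log-concave likelihoods, the widely linear Vec-GNNDR achieves at least $\IG/2$. It also loses at most $2\rho$ nats per symbol, where $\rho$ is the fraction of explained variance (Theorem~\ref{thm:rate}).
\item If $f$ is log-concave relative to the standard Gaussian and has covariance $\Sigma$, then $D(f)\le\Tr(\Id-\Sigma)$. This is one member of a family of inequalities in which the dimension does not appear (Theorem~\ref{thm:entropy}).
\item Within the same channel class, output-independent, element-wise and complex-linear scaling can each have bounded GMI while $\IG\to\infty$ (Proposition~\ref{prop:restricted}). In particular, the guarantee requires the complex scaling matrix of \cite{liu} to be widened to a real-linear one.
\item The best universal fraction lies between $1/2$ and $0.7303$, and it drops to zero if the log-likelihood is allowed any positive curvature (Section~\ref{sec:examples}).
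\end{itemize}

The proof builds on two existing methods. The first is the moment-measure calculation by which Chen and Klartag \cite{ck}, following \cite{klartagmm}, obtained the sharp third-moment bound for log-concave measures; see also Letwin \cite{letwin}. We retain a curvature term that these works discard. The second is Eldan's stochastic localization \cite{eldan}, of which we use only the generator, evaluated at an extremal density. Second variations at a maximizer of the isotropic constant appear in \cite{klartagmahler}.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} proves the rate guarantee and the entropy inequality, and applies them to quantized channels. Section~\ref{sec:restricted} treats restricted decoders, Section~\ref{sec:examples} gives examples that limit further improvement, and Section~\ref{sec:conclusion} lists open questions. The appendix states the auxiliary results taken from the literature.

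\paragraph*{Notation} Logarithms are natural, $\Id$ is the identity matrix, and $\preceq$ is the positive semidefinite order. The standard Gaussian density on $\RR^n$ is $\gamma$, and $h$ denotes differential entropy. For a density $f$ with covariance $\Sigma$,
\[
D(f)=\tfrac12\log\det(2\pi e\Sigma)-h(f)\ge0 ,
\]
and $D$ is invariant under invertible affine maps. A density is \emph{isotropic} if it has mean zero and covariance $\Id$. For $W\succ0$, it is \emph{$W$-log-concave} if $f(x)e^{x^\top Wx/2}$ agrees almost everywhere with a log-concave function. Log-concave functions may take the value zero.

\section{System Model}\label{sec:model}
As in \cite{liu}, the channel acts independently on blocks of $B$ complex symbols and may have arbitrary memory within a block. We stack the real and imaginary parts of an input block into $X\in\RR^n$, with $n=2B$. The receiver observes $Z=(Y,V)$, where $Y$ is the channel output and $V$ is channel state information (CSI) independent of $X$. Rates are normalized by $B$. The parity of $n$ plays no role in the rate guarantee, so real channels are included with $B=n/2$.

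The codeword blocks are i.i.d.\ $\mathcal N(0,K)$ with $K\succ0$. The white ensemble of power $P$ has $K=(P/2)\Id$. From $L$ received blocks, the decoder selects
\begin{equation}\label{eq:rule}
\hat m=\arg\min_m\sum_{l=1}^L d(x_l(m),z_l),\qquad d(x,z)=\|g(z)-F(z)x\|^2,
\end{equation}
with processing function $g(z)\in\RR^n$ and scaling matrix $F(z)\in\RR^{n\times n}$. Following the terminology of \cite{picinbono}, we call \eqref{eq:rule} the \emph{widely linear} Vec-GNNDR. The rule of \cite{liu} is the special case in which $F(z)$ commutes with multiplication by the imaginary unit.

\begin{assumption}[Log-concave channel]\label{ass:lc}
Given $X=x$, the observation $Z$ has a jointly measurable density $p(z\mid x)$ with respect to a fixed $\sigma$-finite measure, and $x\mapsto p(z\mid x)$ is log-concave for every $z$.
\end{assumption}

Assumption~\ref{ass:lc} and the class \eqref{eq:rule} are both preserved by the substitution $x\mapsto K^{-1/2}x$. We therefore take $K=\Id$ without loss of generality. Let $f_z\propto\gamma\,p(z\mid\cdot)$ be the posterior density, with mean $\mu(z)$ and covariance $\Sigma(z)$. Under Assumption~\ref{ass:lc} it is $\Id$-log-concave, so Lemma~\ref{lem:cov} gives $0\prec\Sigma(Z)\preceq\Id$ almost surely. Define
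\begin{equation}\label{eq:rho}
\IG=\frac1B I(X;Z),\qquad \rho=1-\frac1n\EE\Tr\Sigma(Z)=\frac1n\EE\|\mu(Z)\|^2 .
\end{equation}
For the white ensemble, $P(1-\rho)$ is the minimum mean-square error per symbol.

\begin{remark}
Assumption~\ref{ass:lc} holds for $Y=AX+N$ whenever the receiver knows $A$ and the independent noise $N$ has a log-concave density. Quantized versions are treated in Section~\ref{sec:case}. It fails for the noncoherent and phase noise channels of \cite{liu}, whose posterior variance can exceed the prior variance.
\end{remark}

\section{GMI and Rate Guarantee for Vec-GNNDR}\label{sec:main}
\subsection{GMI of the Widely Linear Vec-GNNDR}
For a metric with $\EE\, d(X,Z)<\infty$, the GMI is \cite{scarlett}
\begin{equation}\label{eq:gmi}
I_{\mathrm{GMI},g,F}=\frac1B\sup_{s>0}\EE\log\frac{q_Z(X)}{\gamma(X)},\qquad
q_z(x)=\frac{\gamma(x)e^{-sd(x,z)}}{\int\gamma(u)e^{-sd(u,z)}\,du}.
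\end{equation}
Let $\Iopt$ be its supremum over such pairs $(g,F)$. The next statement is the real-coordinate version of \cite[Theorems 1 and 2]{liu}. We include its short proof because the upper bound is needed again later.

\begin{proposition}\label{prop:gmi}
Under Assumption~\ref{ass:lc},
\begin{equation}\label{eq:opt}
\Iopt=-\frac1n\EE\log\det\Sigma(Z),\qquad \IG=\Iopt+\frac1B\EE\, D(f_Z).
\end{equation}
\end{proposition}
\begin{proof}
The density $q_z$ is Gaussian with inverse covariance $\Lambda(z)=\Id+2sF(z)^\top F(z)$. Conditioning on $Z$ gives
\begin{equation}\label{eq:upper}
\frac1B\EE\log\frac{q_Z(X)}{\gamma(X)}\le\frac1n\EE\big[\log\det\Lambda(Z)-\Tr(\Lambda(Z)\Sigma(Z))+n\big],
\end{equation}
with equality when $q_z$ has mean $\mu(z)$. For all $\Lambda,S\succ0$,
\begin{equation}\label{eq:logdet}
\log\det\Lambda-\Tr(\Lambda S)+n\le-\log\det S .
\end{equation}
Taking $S=\Sigma(Z)$ proves the upper bound on $\Iopt$. This step does not use log-concavity.

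Conversely, for $0<\varepsilon<1$ take $s=1/2$,
\[
F=\big(\Sigma^{-1}-(1-\varepsilon)\Id\big)^{1/2},\qquad g=(F+F^{-1})\mu .
\]
Then $F^2\succeq\varepsilon\Id$ and $\EE\, d(X,Z)\le n+n/\varepsilon$. The density $q_z$ has mean $\mu(z)$, and $\Lambda=\Sigma^{-1}+\varepsilon\Id$. Hence \eqref{eq:upper} is an equality, and its right side is at least $-\frac1n\EE\log\det\Sigma(Z)-\varepsilon$.

The second identity follows from $I(X;Z)=h(\gamma)-\EE\, h(f_Z)$ and the definition of $D$.
\end{proof}

\subsection{Rate Guarantee}
\begin{theorem}\label{thm:rate}
Consider a channel satisfying Assumption~\ref{ass:lc}, with any block length and any Gaussian codebook covariance $K\succ0$. The optimal widely linear Vec-GNNDR satisfies
\begin{equation}\label{eq:half}
\max\Big\{\tfrac12\IG,\ \IG-2\rho\Big\}\le\Iopt\le\IG .
\end{equation}
If $0<\IG<\infty$, then more precisely
\begin{equation}\label{eq:master}
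\Iopt\ge\frac{\IG^2}{\IG+2\rho},
\end{equation}
and the right side of \eqref{eq:master} may be replaced by its maximum with $\IG/2$.
\end{theorem}

\begin{remark}\label{rem:chain}
The two lower bounds $\IG/2$ and \eqref{eq:master} always hold, but they are ordered as written in the abstract only when $\IG\ge2\rho$. When $\IG<2\rho$, the bound $\IG/2$ is the larger one. The chain in the abstract is therefore to be read in the narrower form $\Iopt\ge\max\{\IG^2/(\IG+2\rho),\,\IG/2\}$, which is what we prove.
\end{remark}

The bound \eqref{eq:half} improves on $\Iopt\ge\IG-\log(2\pi/e)$, the consequence of the sharp slicing theorem, whenever $\IG<1.67$ nats or $\rho<0.41$. Since it holds for every $K\succ0$, it also applies to the joint codebook--metric design of \cite{liu}: over any family of such covariances, the optimized GMI is at least half the optimized Gaussian-input mutual information.

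Theorem~\ref{thm:rate} follows from an inequality for a single posterior.

\begin{theorem}\label{thm:entropy}
Let $f$ be an $\Id$-log-concave probability density on $\RR^n$ with covariance $\Sigma$. For every $\beta\in(0,1]$,
\begin{equation}\label{eq:entropy}
D(f)\le\beta\Tr(\Id-\Sigma)+\frac{(1-\beta)^2}{8\beta}\log\frac1{\det\Sigma}.
\end{equation}
In particular, $D(f)\le\Tr(\Id-\Sigma)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The upper bound follows from \eqref{eq:opt} and $D\ge0$. Apply \eqref{eq:entropy} to $f_Z$, take expectations and divide by $B=n/2$. By \eqref{eq:rho} and \eqref{eq:opt},
\begin{equation}\label{eq:family}
\IG\le\frac{(1+\beta)^2}{4\beta}\Iopt+2\beta\rho,\qquad 0<\beta\le1 .
\end{equation}
The choice $\beta=1$ gives $\IG\le\Iopt+2\rho$. Applying $1-\lambda\le-\log\lambda$ to the eigenvalues of $\Sigma(Z)$ shows that $\rho\le\Iopt$. The choice $\beta=1/3$ therefore gives
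\[
\IG\le\tfrac43\Iopt+\tfrac23\rho\le2\Iopt .
\]
If $0<\IG<\infty$, then $0<\Iopt<\infty$. Taking $\beta=\sqrt{\Iopt/(\Iopt+8\rho)}$ in \eqref{eq:family} yields
\[
\IG\le\tfrac12\Big(\Iopt+\sqrt{\Iopt^2+8\rho\Iopt}\Big).
\]
The right side is the positive root of $t^2-\Iopt t-2\rho\Iopt$, whose other root is nonpositive. Thus $\IG^2\le\Iopt(\IG+2\rho)$.
\end{proof}

\begin{remark}
Any log-concave density becomes $\Id$-log-concave after multiplication by $e^{-\varepsilon\|x\|^2/2}$, normalization and rescaling. Letting $\varepsilon\to0$ in Theorem~\ref{thm:entropy} recovers the slicing theorem in the form $D(f)\le n$. That consequence is known, with a better constant \cite{openai}. What matters for decoding is that the right side of \eqref{eq:entropy} vanishes as $\Sigma\to\Id$, at a rate that does not depend on $n$.
\end{remark}

\subsection{Proof of the Entropy Inequality}
For an isotropic random vector $\xi$ in $\RR^n$, let $T_k=\EE[\xi_k\,\xi\xi^\top]$ and
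\begin{equation}\label{eq:M}
M=\frac14\sum_{k=1}^nT_k^2 .
\end{equation}
The tensor $\EE[\xi_i\xi_j\xi_k]$ is symmetric, so we also have $M_{kl}=\frac14\Tr(T_kT_l)$. Chen and Klartag \cite[Theorem 1.2]{ck} proved that $\Tr M\le n$ when $\xi$ is log-concave. We first strengthen this in the presence of curvature.

\begin{lemma}\label{lem:third}
If $\xi$ has an isotropic $W$-log-concave density $f$, then
\begin{equation}\label{eq:third}
\Tr\big[(\Id+2W)M\big]\le\Tr(\Id-W).
\end{equation}
\end{lemma}
\begin{proof}
Suppose first that $f=e^{-U}$ is regular in the sense of Lemma~\ref{lem:ck}, and let $\varphi$, $\nu$ and $H=\nabla^2\varphi\succ0$ be as in that lemma. Put $G=H-\Id$, so that $\EE_\nu G=0$. Since $G$ and $H$ commute,
\[
H^3=\Id+3G+2G^2+GHG\succeq\Id+3G+2G^2 .
\]
We have $\nabla^2U\succeq W\succ0$ on the support of $f$, and $H^3\succ0$. Therefore
\[
\EE_\nu\Tr\big[\nabla^2U(\nabla\varphi)H^3\big]\ge\EE_\nu\Tr(WH^3)\ge\Tr W+2\Tr(W\,\EE_\nu G^2).
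\]
Substitution into \eqref{eq:ck} gives
\[
\Tr\big[(\Id+2W)\,\EE_\nu G^2\big]\le\Tr(\Id-W).
\]
By isotropy, the functions $\partial_k\varphi$ are orthonormal in $L^2(\nu)$. With \eqref{eq:ckmoments}, this gives
\[
0\preceq\EE_\nu\Big(G-\frac12\sum_k(\partial_k\varphi)\,T_k\Big)^2=\EE_\nu G^2-M,
\]
and \eqref{eq:third} follows for regular $f$.

For general $f$, let $f_\delta$ be its convolution with $\mathcal N(0,\delta\Id)$, and let $W_\delta=(W^{-1}+\delta\Id)^{-1}$. The quadratic form
\[
(x,y)\mapsto y^\top Wy+\|x-y\|^2/\delta-x^\top W_\delta x
\]
has minimum zero over $y$ for each $x$, so it is positive semidefinite. Marginals of log-concave functions are log-concave \cite{prekopa}, and hence $f_\delta$ is $W_\delta$-log-concave. It is also smooth and positive.

Condition $f_\delta$ on the open ball of radius $r$, and let $b$ and $S$ be the resulting mean and covariance. The image under $x\mapsto S^{-1/2}(x-b)$ is regular, isotropic and $S^{1/2}W_\delta S^{1/2}$-log-concave. As $r\to\infty$ and then $\delta\to0$, this matrix tends to $W$ and the third moments tend to those of $f$. Thus \eqref{eq:third} passes to the limit.
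\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Fix $\alpha,\beta>0$ with
\begin{equation}\label{eq:ab}
\beta+2\sqrt{\alpha\beta}>1 .
\end{equation}
For $W\succ0$ and a $W$-log-concave density $f$ with covariance $\Sigma$, set
\[
J=-\tfrac12\log\det(W\Sigma),\qquad \tau=\Tr(\Id-W\Sigma),\qquad \Psi(f,W)=D(f)-\alpha J-\beta\tau .
\]
Both $J$ and $\tau$ are nonnegative by Lemma~\ref{lem:cov}. We shall prove that $\Psi\le0$. Taking $W=\Id$ and letting $\alpha\downarrow(1-\beta)^2/(4\beta)$ then gives \eqref{eq:entropy}.

\emph{Step 1: The supremum of $\Psi$ is attained.} An invertible affine map with linear part $A$ replaces $W$ by $A^{-\top}WA^{-1}$ and $\Sigma$ by $A\Sigma A^\top$, and leaves $\Psi$ unchanged. Since $\Psi(\gamma,\Id)=0$, there is a maximizing sequence $(f_j,W_j)$ with $f_j$ isotropic and $\Psi(f_j,W_j)\ge0$. Lemma~\ref{lem:cov} gives $W_j\preceq\Id$.

By Lemma~\ref{lem:compact}, along a subsequence we have $W_j\to W$, $f_j\to f$ almost everywhere with $f$ isotropic, and $D(f_j)\to D(f)<\infty$. Since $-\frac\alpha2\log\det W_j\le D(f_j)$, the limit satisfies $0\prec W\preceq\Id$. A pointwise lower limit of log-concave functions is log-concave, so $f$ is $W$-log-concave. Hence $(f,W)$ maximizes $\Psi$ over all pairs in dimension $n$.

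\emph{Step 2: Variation at the maximizer.} Let $C=\Id+2W$, and define
\[
f_{\theta,t}(x)=f(x)\exp\Big(\theta^\top x-\frac t2x^\top Cx-\kappa(\theta,t)\Big),
\]
where $\kappa$ is the normalizing term. For $t\ge0$ this density is $(W+tC)$-log-concave. Because $W\succ0$, the density $f$ is bounded by a multiple of a Gaussian density. So is $f|\log f|$, which is at most a constant times $\sqrt f$. All the integrals below are therefore smooth in $(\theta,t)$ near $(0,0)$.

For a smooth function $u(\theta,t)$, write
\[
\cA u=\Big(\partial_tu+\frac12\sum_{k,l}C_{kl}\,\partial_{\theta_k}\partial_{\theta_l}u\Big)\Big|_{(0,0)} .
\]
Regard $h$, $\Sigma$, $D$, $J$, $\tau$ and $\Psi$ as functions of $(\theta,t)$ through the pair $(f_{\theta,t},W+tC)$. By maximality, at $(0,0)$ we have $\partial_t\Psi\le0$ and $\nabla_\theta^2\Psi\preceq0$. Since $C\succ0$,
\begin{equation}\label{eq:max}
\cA\Psi\le0 .
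\end{equation}

\emph{Step 3: Evaluation of $\cA\Psi$.} Let $\xi\sim f$, and write $\langle\phi\rangle=\int\phi f_{\theta,t}$ when $\phi$ is a polynomial or $\log f$. As $\EE\xi=0$, differentiation at $(0,0)$ gives
\[
\partial_{\theta_k}\langle\phi\rangle=\EE[\phi(\xi)\xi_k],\qquad
\partial_{\theta_k}\partial_{\theta_l}\langle\phi\rangle=\Cov(\phi(\xi),\xi_k\xi_l),\qquad
\partial_t\langle\phi\rangle=-\tfrac12\Cov(\phi(\xi),\xi^\top C\xi).
\]
Thus $\cA\langle\phi\rangle=0$. At the same point, $\langle x\rangle=0$ and $\partial_{\theta_k}\langle x\rangle$ is the $k$th coordinate vector. Also $\partial_t\kappa=-\frac12\Tr C$ and $\nabla_\theta^2\kappa=\Id$, so $\cA\kappa=0$. From
\[
h=-\langle\log f\rangle-\theta^\top\langle x\rangle+\frac t2\langle x^\top Cx\rangle+\kappa,\qquad
\Sigma=\langle xx^\top\rangle-\langle x\rangle\langle x\rangle^\top,
\]
we obtain
\[
\cA h=-\Tr C+\tfrac12\Tr C=-\tfrac12\Tr C,\qquad \cA\Sigma=-C,\qquad \partial_{\theta_k}\Sigma\big|_{(0,0)}=T_k .
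\]
Since $\Sigma(0,0)=\Id$, the chain rule gives
\[
\cA\log\det\Sigma=\Tr(\cA\Sigma)-\frac12\sum_{k,l}C_{kl}\Tr(T_kT_l)=-\Tr C-2\Tr(CM).
\]
It follows that
\begin{align*}
\cA D&=-\Tr(CM),\\
\cA J&=\Tr(CM)-\tfrac12\Tr\big[C(W^{-1}-\Id)\big],\\
\cA\tau&=-\Tr\big[C(\Id-W)\big],
\end{align*}
and therefore
\begin{equation}\label{eq:APsi}
\cA\Psi=-(1+\alpha)\Tr(CM)+\Tr\Big[C(\Id-W)\Big(\frac\alpha2W^{-1}+\beta\Id\Big)\Big].
\end{equation}

\emph{Step 4: The maximizer is Gaussian.} Lemma~\ref{lem:third} states that $\Tr(CM)\le\Tr(\Id-W)$. Let $w_1,\dots,w_n\in(0,1]$ be the eigenvalues of $W$. By \eqref{eq:APsi} and the arithmetic--geometric mean inequality,
\begin{align*}
\cA\Psi&\ge\sum_{i=1}^n(1-w_i)\Big[(1+2w_i)\Big(\frac{\alpha}{2w_i}+\beta\Big)-1-\alpha\Big]\\
&=\sum_{i=1}^n(1-w_i)\Big[\frac{\alpha}{2w_i}+2\beta w_i+\beta-1\Big]
\ge\big(\beta+2\sqrt{\alpha\beta}-1\big)\Tr(\Id-W).
\end{align*}
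Together, \eqref{eq:ab} and \eqref{eq:max} force $W=\Id$. The equality case of Lemma~\ref{lem:cov} then gives $f=\gamma$, so the maximum of $\Psi$ is zero.
\end{proof}

\subsection{Case Study}\label{sec:case}
\subsubsection{Quantized linear channels}
Consider
\begin{equation}\label{eq:quant}
Y=Q(AX+N),\qquad V=A,
\end{equation}
where $A$ is a random real matrix with $n$ columns, $N$ has a possibly degenerate log-concave law, and $X$, $A$, $N$ are independent. The quantizer $Q$ has countably many convex Borel cells $\Omega_y$.

This model includes multi-antenna and oversampled receivers with scalar converters of any resolution, as well as Voronoi vector quantizers. It also includes sigma--delta converters with a linear loop filter that is reset in each block. There, fixing the output sequence makes every comparator input an affine function of the signal, so each cell is an intersection of slabs and half-spaces.

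\begin{corollary}
For the channel \eqref{eq:quant}, $\Iopt\ge\IG/2$. If $N=0$, then $\Iopt$ is at least half the output entropy per symbol, conditioned on $A$.
\end{corollary}
\begin{proof}
The indicator of $\{(x,u):Ax+u\in\Omega_y\}$ is log-concave. Integrating it against the law of $N$ shows that $x\mapsto\Pr(Ax+N\in\Omega_y\mid A)$ is log-concave \cite{prekopa}. Hence Theorem~\ref{thm:rate} applies. If $N=0$, then $Y$ is a function of $(X,A)$, and $I(X;Z)$ is the conditional entropy of $Y$ given $A$.
\end{proof}

\subsubsection{A single quantization cell}
Theorem~\ref{thm:entropy} also bounds the probability of a cell in terms of the two moments that the decoder stores for it.

\begin{corollary}
Let $X\sim\mathcal N(0,\Id)$, and let $\Omega\subseteq\RR^n$ be convex with positive probability. If $\mu$ and $\Sigma$ are the mean and covariance of $X$ given $X\in\Omega$, then
\[
\Pr(X\in\Omega)\ge e^{-\|\mu\|^2/2}(\det\Sigma)^{9/16}.
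\]
\end{corollary}
\begin{proof}
The conditional density $f$ is $\Id$-log-concave. Computing its relative entropy to $\gamma$ in two ways gives
\[
-\log\Pr(X\in\Omega)=D(f)+\tfrac12\big(\|\mu\|^2-\Tr(\Id-\Sigma)-\log\det\Sigma\big).
\]
Now apply \eqref{eq:entropy} with $\beta=1/2$.
\end{proof}
Short centered intervals in dimension one show that the exponent $9/16$ cannot be lowered below $1/2$.

\section{Vec-GNNDR with Restricted Scaling}\label{sec:restricted}
The scaling matrix in Theorem~\ref{thm:rate} depends on the output, mixes the symbols of a block, and treats the two quadratures separately. Each of these freedoms is needed.

\begin{proposition}\label{prop:restricted}
Use the white codebook, allow any processing function, and impose one of the following restrictions:
\begin{enumerate}
\item[(i)] $F$ may depend on the CSI but not on the output;
\item[(ii)] $F$ is element-wise, that is, block diagonal with one $2\times2$ block per symbol;
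\item[(iii)] $F$ is complex-linear.
\end{enumerate}
In each case there are channels satisfying Assumption~\ref{ass:lc}, with $B\le2$, along which $\IG\to\infty$ while the restricted GMI stays bounded. It is at most $\log\frac{2\pi}{\pi-2}$ in case (i), and at most $\log2$ in cases (ii) and (iii).
\end{proposition}
\begin{proof}
Suppose that a constant $c>0$ satisfies $\EE\Tr(\Lambda\Sigma)\ge c\,\EE\Tr\Lambda$ for every $\Lambda=\Id+2sF^\top F$ allowed by the restriction. Then \eqref{eq:upper} and \eqref{eq:logdet}, with $S=c\Id$, bound the restricted GMI by $-\log c$. None of the following channels has CSI.

(i) Let $B=1$, and quantize each real coordinate with the cells $(-\infty,0]$ and $(k\Delta,(k+1)\Delta]$, $k\ge0$. The output entropy, which equals $\IG$, tends to infinity as $\Delta\to0$. The first cell has probability $1/2$ and conditional variance $1-2/\pi$, so $\EE\Sigma(Z)\succeq\frac12(1-2/\pi)\Id$. Since $\Lambda$ is constant, we may take $c=(\pi-2)/(2\pi)$.

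(ii) Let $B=2$, write $X=(X_1,X_2)$ with $X_j\in\RR^2$, and let $Y=(X_1+X_2)/\sqrt2+\sigma N$ with $N$ standard Gaussian. Then $\IG=\frac12\log(1+\sigma^{-2})\to\infty$ as $\sigma\to0$. Both diagonal blocks of $\Sigma$ equal $\big(1-\frac1{2(1+\sigma^2)}\big)\Id$. Since $\Lambda$ is block diagonal, we may take $c=1/2$.

(iii) Let $B=1$, and let $Y$ be the real part of the input plus $\mathcal N(0,\sigma^2)$ noise. Again $\IG=\frac12\log(1+\sigma^{-2})$, and $\Sigma=\operatorname{diag}(\sigma^2/(1+\sigma^2),1)$. A complex-linear $F$ makes $\Lambda$ a multiple of $\Id$, so we may take $c=1/2$.
\end{proof}

\begin{remark}
Case (i) covers all five restricted forms in \cite[Section IV]{liu}. Case (iii) reflects improper posteriors. If the codebook is white and the posterior pseudo-covariance vanishes, the matrix $F$ in the proof of Proposition~\ref{prop:gmi} is complex-linear, and the bounds of Theorem~\ref{thm:rate} hold with complex-linear scaling.
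\end{remark}

\section{Analytical Examples}\label{sec:examples}
Each example has $B=1$ and a white codebook, and applies a scalar channel independently to the two real coordinates.

\subsection{One-bit quantizer}
For $Y=\operatorname{sign}X$, the posterior variance is $1-2/\pi$. Hence
\[
\IG=2\log2\approx1.386,\qquad \Iopt=\log\frac{\pi}{\pi-2}\approx1.012,\qquad \frac{\Iopt}{\IG}<0.7303 .
\]
The fraction $1/2$ in \eqref{eq:half} therefore cannot be raised above $0.7303$. On this channel \eqref{eq:master} certifies $0.722$ nats, whereas the bound $\IG-\log(2\pi/e)$ certifies $0.548$ nats.

\subsection{Additive exponential noise}
Let $Y=X+\sigma N$ with $N$ standard exponential. The posterior density of $N$ is proportional to $\exp(-u+\sigma Yu-\sigma^2u^2/2)$ on $u>0$, and the posterior of $X$ is an affine image of it.

As $\sigma\to0$, we have $\sigma Y\to0$ almost surely. By dominated convergence, the value of $D$ for the posterior tends to that of the exponential law, which is $\frac12\log(2\pi/e)$. Fatou's lemma and \eqref{eq:opt} give
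\[
\liminf_{\sigma\to0}\,(\IG-\Iopt)\ge\log(2\pi/e).
\]
Since $\rho\le1$, the coefficient of $\rho$ in \eqref{eq:half} cannot be lowered below $\log(2\pi/e)$.

\subsection{A nearly log-concave channel}
\begin{proposition}
For every $\varepsilon>0$, there is a scalar binary-output channel with $\partial_x^2\log p(y\mid x)\le\varepsilon$ for all $x$ and $y$, on which the white codebook has $\IG>0$ and $\Iopt=0$.
\end{proposition}
\begin{proof}
Let $v(x)=\sin2x-2e^{-3/2}\sin x$ and $p(\pm1\mid x)=\frac12(1\pm\eta v(x))$. The function $v$ and its first two derivatives are bounded, so for small $\eta>0$ this is a channel with the stated curvature.

Since $v$ is odd and $\EE[X\sin aX]=ae^{-a^2/2}$, the function $v$ is orthogonal to $1$, $x$ and $x^2$ under $\gamma$. Both posteriors $(1\pm\eta v)\gamma$ thus have mean zero and variance one, and \eqref{eq:upper}--\eqref{eq:logdet} give $\Iopt=0$. The output depends on the input, so $\IG>0$.
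\end{proof}

\section{Conclusion and further work}\label{sec:conclusion}
For Gaussian codebooks on log-concave channels, the posterior mean and the full real posterior covariance are enough to achieve half the mutual information, however long the block. The reason is that the non-Gaussianity of such a posterior is controlled by the variance that the observation removes.

We have not determined the best fraction, which lies in $[1/2,\,0.7303]$. We also do not know the best constant in $D(f)\le C\Tr(\Id-\Sigma)$ for $\Id$-log-concave $f$. Theorem~\ref{thm:entropy} and the exponential example place it between $\frac12\log(2\pi/e)$ and $1$. The lower value, if correct, would strengthen the sharp slicing theorem of \cite{openai}.

\appendices
\section{Auxiliary Lemmas}

\begin{lemma}[Covariance bound and its equality case]\label{lem:cov}
If $f$ is $W$-log-concave with covariance $\Sigma$, then $\Sigma\preceq W^{-1}$. If $\Sigma=W^{-1}$, then $f$ is Gaussian.
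\end{lemma}
\begin{proof}
A linear change of variables reduces the claim to $W=\Id$. By Caffarelli's contraction theorem \cite{caffarelli}, $f$ is then the density of $R(\zeta)$, where $\zeta$ is standard Gaussian and $R:\RR^n\to\RR^n$ is $1$-Lipschitz. The Gaussian Poincar\'e inequality gives $\Sigma\preceq\Id$. For an independent copy $\zeta'$,
\[
2\Tr\Sigma=\EE\|R(\zeta)-R(\zeta')\|^2\le\EE\|\zeta-\zeta'\|^2=2n .
\]
Equality forces the continuous map $R$ to be an isometry, and hence affine.
\end{proof}

\begin{lemma}[Compactness]\label{lem:compact}
Every sequence of isotropic log-concave densities on $\RR^n$ has a subsequence that converges almost everywhere to an isotropic log-concave density, with convergence of the differential entropies.
\end{lemma}
\begin{proof}
There are constants $a_n,b_n>0$ such that every isotropic log-concave density is at most $e^{b_n-a_n\|x\|}$ \cite{kim}. Hence a subsequence converges weakly to a probability measure with a density. If log-concave densities converge weakly to a density, then the limit is log-concave and the convergence holds almost everywhere \cite[Proposition 2]{cule}. The envelope gives dominated convergence of the first two moments. It does the same for the entropy, because $u|\log u|/\sqrt u$ is bounded on $(0,e^{b_n}]$.
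\end{proof}

\begin{lemma}[Moment-measure estimates of Chen and Klartag \cite{ck}]\label{lem:ck}
Let $f$ be isotropic and \emph{regular}: it equals $e^{-U}$ on a bounded open convex set and vanishes elsewhere, where $U$ is smooth and convex, and $U$ and all its derivatives are bounded. Then there is a smooth convex $\varphi:\RR^n\to\RR$ such that $d\nu=e^{-\varphi}dx$ is a probability measure and $\nabla\varphi$ pushes $\nu$ forward to $f$. The matrix field $H=\nabla^2\varphi$ is bounded and positive definite. With $T_k$ as in \eqref{eq:M},
\begin{equation}\label{eq:ckmoments}
\EE_\nu H=\Id,\qquad \EE_\nu\big[(H-\Id)\,\partial_k\varphi\big]=\tfrac12T_k,
\end{equation}
and
\begin{equation}\label{eq:ck}
\EE_\nu\Tr\big[(H-\Id)^2\big]+\EE_\nu\Tr\big[\nabla^2U(\nabla\varphi)H^3\big]\le n .
\end{equation}
\end{lemma}
\begin{proof}
The properties of $\varphi$ are in \cite{klartagmm} and \cite[Section 2]{ck}. The identities \eqref{eq:ckmoments} are \cite[Eq.~(11) and Lemma 3.7]{ck}. For \eqref{eq:ck}, use the notation of that paper:
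\begin{align*}
N_2&=\EE_\nu\Tr H^2, & D_2&=\EE_\nu\sum_{a,b}(H^{-1})_{ab}\Tr(\partial_aH\,\partial_bH),\\
A_2&=\EE_\nu\Tr\big[\nabla^2U(\nabla\varphi)H^3\big], & Q_2&=\EE_\nu\sum_{a,b}H_{ab}\Tr(H^{-1}\partial_aH\,H^{-1}\partial_bH).
\end{align*}
Lemmas 3.3, 3.4 and 3.5 of \cite{ck} state, respectively, that $N_2=D_2+A_2+Q_2$ with all terms finite, that $D_2\ge N_2-n$, and that $Q_2\ge D_2$. Hence $N_2\ge2(N_2-n)+A_2$. This is \eqref{eq:ck}, since $N_2-n=\EE_\nu\Tr[(H-\Id)^2]$.
\end{proof}

\end{document}
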